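\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newcommand{\rE}{{\mathbb E}}
\newcommand{\rR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\trace}{{\mathrm{trace}}}
\newcommand{\Mean}{{\mathrm{Mean}}}
\newcommand{\tO}{{\tilde O}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Optimal Dimension Dependence of Constrained Private Convex Optimization with Unknown Gradient Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a differentially private learner can gain from low-dimensional structure in the gradients when the problem is constrained and no public data reveals that structure. Suppose that at every parameter the sample gradients have norm at most $1$ and lie within distance $s$ of a $k$-dimensional subspace of $\rR^d$. The subspace is unknown and may change with the parameter. A variant of DP-SGD with data-dependent noise covariance has excess generalization error
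\[
\tO\Big(\frac1{\sqrt n}+\frac{k+s\sqrt d}{n\epsilon}\Big)
\]
for every convex loss, smooth or not, on every convex set of unit diameter. It is not told $k$ or $s$. We prove that this one algorithm is minimax optimal, up to logarithmic factors, for every bound on the spectrum of the gradients and for every symmetric convex set of gradients of unknown orientation. For ridge separable problems, this gives the optimal constrained rate in terms of the trace of the Hessian outside its leading eigenspaces, answering a question of Ma, Marinov and Zhang. We also show that, at fixed accuracy and privacy, estimating the mean of a Gaussian with unknown covariance and $\trace(\Sigma^{1/2})\le1$ takes $\tilde\Theta(d^{1/3})$ samples.
\end{abstract}

\section{Introduction}

Let $S_n=\{z_1,\ldots,z_n\}$ be drawn i.i.d.\ from a distribution $\cD$, and let $\ell(w,z)$ be convex and $G$-Lipschitz in $w$. The parameter $w$ ranges over a convex set $\cW\subset\rR^d$ of diameter $D$. We want a differentially private $\hat w\in\cW$ with small excess generalization error
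\begin{equation}\label{eq:excess}
\rE\,\ell(\hat w,\cD)-\min_{w\in\cW}\ell(w,\cD),\qquad \ell(w,\cD)=\rE_{z\sim\cD}\,\ell(w,z).
\end{equation}
Without privacy, SGD achieves $O(GD/\sqrt n)$ in every dimension. Privacy adds a term of order $GD\sqrt d/(n\epsilon)$ in the worst case, and this term dominates for overparameterized models.

The gradients of a large model often concentrate near a subspace of small dimension, and one expects that dimension to replace $d$. Results of this kind are known when there is no constraint, or when the subspace is supplied by public data. In particular, \citet{mmz} replaced $d$ by the trace of the Hessian for unconstrained smooth problems, and they asked what can be done under constraints. The difficulty is that isotropic noise is harmless only while the iterate is free to drift in directions where the loss is flat. A constraint removes that freedom. The noise must then be shaped like the gradients, and their shape is itself private.

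This paper finds the optimal rates for this problem. We fit an ellipsoid to the gradients by a program whose solution moves very little when one gradient is replaced. The ellipsoid is never released, and we draw the noise from it. The gradients that fall outside it cause a bias, which a multilevel estimator keeps from growing with the number of iterations. Matching lower bounds show that, when the orientation of the gradients is unknown, closeness to a low-dimensional subspace is the only feature of their convex hull that helps in the worst case.

\section{Related Work}

The worst-case rates are due to \citet{bst} and \citet{bftt}. For unconstrained problems, dimension independent bounds are known for generalized linear models \citep{jt,sstt,abgmu}, for Hessians of bounded trace \citep{mmz}, and for gradients close to a fixed subspace \citep{li}. Under constraints, \citet{ttz} replace $D\sqrt d$ by the Gaussian width of $\cW$, which gives no gain on the Euclidean ball. The hard instances of \citet{bst} have rank far below $d$, and this has been read as excluding gains from low rank under constraints \citep{li}. We show that the gain begins at rank $\sqrt d$.

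A second line of work shapes the noise by a gradient geometry that is known or estimated from public data \citep{zwb,krrt,adfjt}. Private estimation of the subspace itself was studied under spectral gap conditions by \citet{ss} and \citet{tsfadia}. Those works already exhibit a trade-off between the rank, the gap and the dimension. We need no gap, and our subspace may be different at every iterate. For mean estimation, \citet{dagan} obtain a dimension independent sample size, governed by $\trace(\Sigma^{1/2})$, when the covariance $\Sigma$ is known. For unknown covariance they obtain a $d^{1/4}$ dependence in terms of the diagonal entries of $\Sigma$. Theorem~\ref{thm:gauss} treats unknown eigenvectors.

Several ingredients of our proofs come from earlier work. Drawing noise from a stable, unreleased covariance is the idea behind the covariance-aware estimators of \citet{bgsuz}, \citet{bhs} and \citet{kdh}, which need $n\ge d$. Our ellipsoid is a regularized M-estimator of scatter, and the geodesic convexity of such estimators is well known \citep{wiesel,dt}. Multilevel debiasing \citep{bg} was applied to private optimization with sparse gradients by \citet{ggkkm}. They randomize the batch size, whereas we randomize the privacy level. The outer loop is the localization method of \citet{fkt}. The lower bounds are tracing arguments in the spirit of \citet{buv}.

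\section{Main Results}

Algorithm~\ref{alg:mean} estimates a mean. Algorithm~\ref{alg:sgd} is DP-SGD with Algorithm~\ref{alg:mean} in place of the Gaussian mechanism. In Algorithm~\ref{alg:mean}, inputs $x_j=0$ are omitted from all sums.

\begin{algorithm}[ht]
\KwInput{$x_1,\ldots,x_n\in\rR^d$ of norm at most $G$; $\eta\in(0,1]$; an integer $r\ge2$}
Let $p=\lceil\ln(2nd)\rceil$, $\gamma=\eta/(32r)$, $\sigma=(p+1)/\gamma$ and $\phi(u)=p^{-1}\ln(1+e^{pu})$\;
\For{$\tau\in\cT=\{16G^24^{-i}:0\le i\le\lceil\log_4d\rceil\}$}{
Let $y_j=x_j/\sqrt\tau$ and $u_j(B)=\ln(y_j^\top B^{-1}y_j)$\;
Let $B_\tau$ be the minimizer, and $V_\tau$ the minimum, over positive definite $B$ of
\begin{equation}\label{eq:program}
\textstyle\sum_j\phi(u_j(B))+\frac1{2\gamma}\|\ln B\|_F^2
\end{equation}
}
Draw $\tau$ with probability proportional to $e^{-\eta c_\tau/(4p)}$, where $c_\tau=V_\tau+\sqrt{\tau d}/(\gamma G)$\;
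\Return $\frac1n\big[\sum_j\big(1-\phi'(u_j(B_\tau))\big)x_j+\sigma\sqrt\tau\,B_\tau^{1/2}\xi\big]$ for this $\tau$, with $\xi\sim N(0,I)$\;
\caption{$\Mean(x_1,\ldots,x_n;\eta,r)$}\label{alg:mean}
\end{algorithm}

\begin{algorithm}[ht]
\KwInput{$S_n$, $\cW$, $G$, $D$, $\epsilon$, $\delta$, and any $w_0\in\cW$}
Let $H=\lceil\log_4n\rceil$, $T=4^H$, $\Gamma=2(H+1)+\ln(3/\delta)$ and $r=\lceil\log_2(6(H+1)T/\delta)\rceil$\;
Let $\eta_h=2^{h-H}\epsilon/(4\Gamma)$ for $0\le h\le H$\;
Take disjoint parts $S^1,\ldots,S^H$ of $S_n$, each of size $n'=\lfloor n/H\rfloor$\;
\For{$i=1,\ldots,H$}{
Let $\kappa_i=2^{i-H}G/D$ and $v_1=w_{i-1}$\;
\For{$t=1,\ldots,T$}{
Draw independent $I_h\sim\mathrm{Bernoulli}(4^{-h})$ for $0\le h\le H$\;
Let $\tilde g_t=\sum_{h:I_h=1}4^h(\hat g_h-\hat g'_{h-1})$, where $\hat g'_{-1}=0$ and every other $\hat g_h$ or $\hat g'_h$ is an independent run of $\Mean\big((\nabla\ell(v_t,z))_{z\in S^i};\eta_h,r\big)$\;
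Let $v_{t+1}$ be the projection onto $\cW$ of $v_t-\frac1{\kappa_it}\big(\tilde g_t+\kappa_i(v_t-w_{i-1})\big)$\;
}
Let $w_i=v_{T+1}$\;
}
\Return $\hat w=w_H$\;
\caption{DP-SGD with data-dependent noise}\label{alg:sgd}
\end{algorithm}

\begin{definition}
A randomized algorithm $\cA$ is $(\epsilon,\delta)$-DP if $P(\cA(S)\in E)\le e^\epsilon P(\cA(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ by the replacement of one item.
\end{definition}

Throughout, $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/(30n)$. Vector norms are Euclidean, and $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ are eigenvalues. The notations $\tO$ and $\tilde\Theta$ hide fixed powers of $\ln(nd/\delta)$, and $c,C$ are positive absolute constants.

\begin{assumption}\label{as:main}
The set $\cW$ is closed and convex, with diameter at most $D$. Each $\ell(\cdot,z)$ is convex on $\cW$ and has a measurable choice of subgradients with $\|\nabla\ell(w,z)\|\le G$.
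\end{assumption}

\begin{definition}
The gradients are $(k,s,\theta)$-concentrated if there is a measurable family of orthogonal projections $P_w$ of rank at most $k$ such that
\[
P_{z\sim\cD}\big(\|(I-P_w)\nabla\ell(w,z)\|>s\big)\le\theta\qquad\text{for every }w\in\cW .
\]
\end{definition}

\subsection*{Upper Bound}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:main}, Algorithm~\ref{alg:sgd} is $(\epsilon,\delta)$-DP, even if all its iterates are released. For all $k\ge1$ and $s,\theta\ge0$ such that the gradients are $(k,s,\theta)$-concentrated,
\[
\rE\,\ell(\hat w,\cD)-\min_{w\in\cW}\ell(w,\cD)\le\tO\left(\frac{GD}{\sqrt n}+GD\theta+\frac{D\,(Gk+s\sqrt d)}{n\epsilon}\right).
\]
\end{theorem}

Privacy does not depend on concentration, and the algorithm does not use $k$, $s$ or $\theta$. It evaluates $O(n^2)$ gradients. We treat \eqref{eq:program} as solved exactly. This program is smooth and strongly convex along geodesics (Section~\ref{sec:stable}), so it has no other local minima.

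\subsection*{Minimax Rates}

The minimax error of a class of problems $(\cW,\ell,\cD)$ satisfying Assumption~\ref{as:main} is the smallest worst-case value of \eqref{eq:excess} among $(\epsilon,\delta)$-DP algorithms. These algorithms may know the class, $\cW$ and $\ell$. Write
\[
R(K)=GD\min\Big\{1,\ \frac1{\sqrt n}+\frac K{n\epsilon}\Big\}.
\]
The class of all problems has minimax error $\tilde\Theta(R(\sqrt d))$. The next two theorems identify what replaces $\sqrt d$. In both, Algorithm~\ref{alg:sgd} attains the upper bound. The lower bound is $cR(K)$, with no logarithmic loss, and it holds for linear losses on a ball.

\begin{theorem}[Every spectrum]\label{thm:spectrum}
Let $t_1\ge t_2\ge\cdots\ge0$. Consider the problems for which $\Sigma(w)=\rE_{z\sim\cD}\nabla\ell(w,z)\nabla\ell(w,z)^\top$ satisfies $\sum_{j>k}\lambda_j(\Sigma(w))\le G^2t_k$ for all $k\ge1$ and $w\in\cW$. Their minimax error is $\tilde\Theta(R(K))$, where
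\begin{equation}\label{eq:Kspec}
K=\min\Big\{\sqrt d,\ \min_{k\ge1}\big[k+(n\epsilon\,d\,t_k)^{1/3}\big]\Big\}.
\end{equation}
\end{theorem}

The Kolmogorov width $d_k(\cG)$ of a compact set $\cG$ is the least $s$ such that $\cG$ lies within distance $s$ of a subspace of dimension at most $k$.

\begin{theorem}[Every shape]\label{thm:shape}
Let $\cG\subset\rR^d$ be compact, convex and symmetric, with $\max_{g\in\cG}\|g\|=G$. Consider the problems for which, at every $w\in\cW$, there is an orthogonal matrix $Q_w$ with $\nabla\ell(w,z)\in Q_w\cG$ almost surely. Their minimax error is $\tilde\Theta(R(K))$, where
\[
K=\min_{k\ge1}\big[k+\sqrt d\;d_k(\cG)/G\big].
\]
\end{theorem}

If $\cG$ is a ball in an $m$-dimensional subspace, then $K$ is of order $\min\{m,\sqrt d\}$. Public knowledge of the subspace would give $\sqrt m$. If $\cG$ is the $\ell_1$ ball, then $K$ is of order $\sqrt d$, so a bound on the $\ell_1$ norm in an unknown basis is of no use. The lower bounds use a matrix $Q_w$ that does not depend on $w$. A subspace that rotates along the trajectory therefore costs no more than a fixed one.

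\subsection*{Gaussian Means with Unknown Covariance}

\begin{theorem}\label{thm:gauss}
Let $\nu_1\ge\cdots\ge\nu_d\ge0$ have sum at most $1$, and put $t_k=\sum_{j>k}\nu_j$ and $K=\min_{k\ge1}[k+\sqrt{d\,t_k}]$. Consider $n$ samples from $N(\mu,\Sigma)$, where $\|\mu\|\le1$ and $\lambda_j(\Sigma)\le\nu_j$ for all $j$. There is an $(\epsilon,\delta)$-DP estimator, which does not use $\nu$, with
\[
\rE\|\hat\mu-\mu\|\le\tO\big(1/\sqrt n+K/(n\epsilon)\big).
\]
If $n\le K/100$, every $(\epsilon,\delta)$-DP estimator has $\rE\|\hat\mu-\mu\|\ge1/2$ for some such $\mu$ and $\Sigma$.
\end{theorem}

So for fixed $\epsilon$ and fixed accuracy below $1/2$, the sample complexity is $\tilde\Theta(K)$. We do not claim that the dependence on $\epsilon$ or on the accuracy is optimal in this theorem. If $\trace(\Sigma^{1/2})\le1$, the eigenvalues of $\Sigma$ have $t_k\le1/k$, so $K=O(d^{1/3})$. Taking $m\approx d^{1/3}$ eigenvalues equal to $m^{-2}$ gives $K=\Omega(d^{1/3})$. This class therefore needs $\tilde\Theta(d^{1/3})$ samples, although its sample complexity is dimension independent when $\Sigma$ is known.

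\subsection{Example: Ridge separable problems}

Let $\ell(w,z)=\psi(w^\top x,y)$ with $\|x\|\le1$, $|\psi'|\le G$ and $0\le\psi''\le\beta$, where derivatives are in the first argument. The Hessian bound used by \citet{mmz} is $\tilde H_\cD=\beta\,\rE xx^\top$. Since $\Sigma(w)\preceq G^2\rE xx^\top$, Theorem~\ref{thm:spectrum} applies on every constraint set with
\[
t_k=\frac1\beta\Big(\trace(\tilde H_\cD)-\sum_{j\le k}\lambda_j(\tilde H_\cD)\Big).
\]
Its proof shows that the privacy term $\min\{1,K/(n\epsilon)\}$ is necessary even for logistic regression on the unit ball. Thus the trace alone does not suffice under constraints, and the relevant quantity is the part of the trace left after the leading eigenvalues.

If the eigenvalues decay geometrically, then $K=O(\ln(nd))$ and the dimension enters only through logarithms. If $t_k=k^{-b}$ and $\epsilon$ is constant, then $K=O((nd)^{1/(3+b)})$. The error is then $\tO(GD/\sqrt n)$ for all $d\le n^{(1+b)/2}$, whereas the worst-case bound requires $d=\tO(n)$.

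\section{Analysis}

We first state the guarantee of Algorithm~\ref{alg:mean} and derive the theorems from it. The remaining proofs are in Section~\ref{sec:proofs}.

\begin{proposition}\label{prop:mean}
Algorithm~\ref{alg:mean} is $(\eta,2^{-r})$-DP. Suppose all but $m$ of its inputs lie within distance $s$ of a subspace of dimension at most $k$, where $k\ge1$. Then its output $\hat x$ satisfies
\[
\Big(\rE\Big\|\hat x-\frac1n\sum_jx_j\Big\|^2\Big)^{1/2}\le Cp^4r\left(\frac{Gm}n+\frac{Gk+s\sqrt d}{n\eta}\right).
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection*{DP Analysis}

\begin{proposition}\label{prop:dp}
The sequence of all iterates of Algorithm~\ref{alg:sgd} is $(\epsilon,\delta)$-DP. Given $w_{i-1}$, the iterates of phase $i$ are an $(\epsilon,\delta)$-DP function of $S^i$.
\end{proposition}

\subsubsection*{Convergence Analysis}

Dividing the privacy budget equally among $T$ steps would multiply the bias in Proposition~\ref{prop:mean} by $\sqrt T$. The estimator $\tilde g_t$ instead has the bias of the most accurate level $\eta_H$, although that level is called only once per phase on average. Let $w_i^*$ minimize
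\[
F_i(w)=\frac1{n'}\sum_{z\in S^i}\ell(w,z)+\frac{\kappa_i}2\|w-w_{i-1}\|^2
\]
over $\cW$.

\begin{proposition}\label{prop:conv}
If the gradients are $(k,s,\theta)$-concentrated, then $\rE\|w_i-w_i^*\|^2\le b^2/\kappa_i^2$ for every $i$, where
\[
b=\tO\Big(\frac G{\sqrt n}+G\theta+\frac{Gk+s\sqrt d}{n\epsilon}\Big).
\]
\end{proposition}

\subsubsection*{Generalization Analysis}

We use the stability bound for regularized empirical risk minimization \citep{be,ssss}. Conditionally on the earlier phases, every fixed $v\in\cW$ satisfies
\begin{equation}\label{eq:stability}
\rE\,\ell(w_i^*,\cD)-\ell(v,\cD)\le\frac{\kappa_i}2\|v-w_{i-1}\|^2+\frac{4G^2}{\kappa_in'}.
\end{equation}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

Privacy is Proposition~\ref{prop:dp}. Let $w_0^*$ minimize $\ell(\cdot,\cD)$ over $\cW$. Apply \eqref{eq:stability} with $v=w_{i-1}^*$ and sum over $i$. Since $\kappa_{i+1}=2\kappa_i$, the excess error is at most
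\[
\frac{\kappa_1D^2}2+\frac{8G^2}{\kappa_1n'}+\sum_{i=1}^{H-1}\kappa_i\,\rE\|w_i-w_i^*\|^2+G\,\rE\|w_H-w_H^*\| .
\]
We have $\kappa_1=2G/(D\sqrt T)$ and $n\le T<4n$, so the first two terms are $\tO(GD/\sqrt n)$. By Proposition~\ref{prop:conv}, the sum is at most $\sum_i\min\{\kappa_iD^2,b^2/\kappa_i\}\le4Db$. The last term is at most $Gb/\kappa_H=Db$. \qed

\subsection{Proofs of Theorems~\ref{thm:spectrum} and~\ref{thm:shape}}

\subsubsection*{Upper Bounds}

Every point of $\cW$ has excess error at most $GD$. In Theorem~\ref{thm:shape}, the gradients are $(k,d_k(\cG),0)$-concentrated for each $k$. In Theorem~\ref{thm:spectrum}, they are $(1,G,0)$-concentrated, which gives the term $\sqrt d$ in \eqref{eq:Kspec}. Next let $P_w$ project onto $k$ leading eigenvectors of $\Sigma(w)$. If $t_k=0$, the gradients are $(k,0,0)$-concentrated. Otherwise Markov's inequality shows that they are $(k,G\sqrt{t_k/\theta},\theta)$-concentrated for every $\theta>0$, and we take $\theta=(n\epsilon\,d\,t_k)^{1/3}/(n\epsilon)$. In each case Theorem~\ref{thm:upper} gives the claim.

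\subsubsection*{Lower Bounds}

The hard distributions have $k$ atoms that share a large common component. Each atom also has a small component outside the span of the others. A private output cannot correlate with these small components, and then it cannot correlate with anything in the span of the atoms.

\begin{proposition}\label{prop:lower}
Let $1\le k\le n\epsilon$, and let $v_1,\ldots,v_k\in\rR^d$ have norm at most $1$ and mean $\bar v$. Suppose each $v_i$ is at distance at least $45k/\sqrt d$ from the span of the others. Let $Q$ be a uniformly random orthogonal matrix. Let $\cD_Q$ put mass $1/(n\epsilon)$ on each $Qv_i$ and the remaining mass on $0$. Then every $(\epsilon,\delta)$-DP algorithm with output $\hat w$ in the unit ball, run on $n$ samples from $\cD_Q$, satisfies
\[
\rE\langle\hat w,Q\bar v\rangle\le\|\bar v\|/2 .
\]
\end{proposition}

By scaling, let $G=1$ and let $\cW$ be the unit ball. Take $\ell(w,z)=-\langle w,z\rangle$. If $\|\bar v\|\ge1/2$, Proposition~\ref{prop:lower} gives an average excess error of at least $k/(4n\epsilon)$. Put $k=\lfloor\min\{K/100,n\epsilon\}\rfloor$, and suppose first that $k\ge1$. To obtain the bound $c\min\{1,K/(n\epsilon)\}$, it suffices to find such vectors with $\cD_Q$ in the class.

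\emph{Theorem~\ref{thm:shape}.} The definition of $K$ gives $d_k(\cG)\ge99k/\sqrt d$. Fix a unit vector $g_0\in\cG$. Choose $g_1,\ldots,g_k\in\cG$ to maximize the volume of the parallelepiped spanned by $g_0,\ldots,g_k$. This volume is positive because $d_k(\cG)>0$. By maximality, each $g_i$ with $i\ge1$ is a farthest point of $\cG$ from the span of the other $k$ vectors. Its distance from that span is therefore at least $d_k(\cG)$. By symmetry we may assume $\langle g_i,g_0\rangle\ge0$. The vectors $v_i=(g_0+g_i)/2$ lie in $\cG$, and $\|\bar v\|\ge1/2$. Each is at distance at least $d_k(\cG)/2\ge45k/\sqrt d$ from the span of the others.

\emph{Theorem~\ref{thm:spectrum}.} Here $k\le\sqrt d/100$ and $n\epsilon\,d\,t_k\ge(99k)^3$. Take orthonormal $e_0,\ldots,e_k$, and let $v_i=e_0/2+\zeta e_i$ with $\zeta=50k/\sqrt d\le1/2$. The distance condition holds, and $1/2\le\|\bar v\|\le1/\sqrt2$. The second moment matrix $\Sigma$ of $\cD_Q$ has rank $k$, and its trace on the orthogonal complement of $Qe_0$ is $k\zeta^2/(n\epsilon)$. Hence, for $1\le l<k$,
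\[
\sum_{j>l}\lambda_j(\Sigma)\le\frac{2500k^3}{n\epsilon\,d}\le t_k\le t_l ,
\]
and the sum vanishes for $l\ge k$. So $\cD_Q$ is in the class.

The same distribution is hard for the logistic loss $\ln(1+e^{-\langle w,z\rangle})$, which is at least $\ln2-\langle w,z\rangle/2$. On the nonzero atoms, $\hat w$ has expected loss at least $\ln2-\|\bar v\|/4>0.51$. The point $Qe_0$ has loss $\ln(1+e^{-1/2})<0.48$ on those atoms.

\emph{The remaining terms.} If $k=0$, it suffices to prove the bound $c\min\{1,1/(n\epsilon)\}$. Let $g_0$ be a unit vector, taken from $\cG$ for Theorem~\ref{thm:shape}. Let $\cD_\pm$ put mass $\pi=\min\{1,1/(8n\epsilon)\}$ on $\pm g_0$ and the rest on $0$. Coupled samples differ in $n\pi$ positions on average. So the two output laws are within $n\pi(2\epsilon+\delta)<0.3$ in total variation. Averaged over the sign, $\rE\langle\hat w,\pm g_0\rangle\le0.3$, and the excess error is at least $c\pi$ for both losses. Finally, the classical nonprivate bound $c/\sqrt n$ holds for linear losses and distributions supported on $\{g_0,-g_0\}$ \citep{ny}. These belong to both classes. \qed

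\subsection{Proof of Theorem~\ref{thm:gauss}}

Replace every sample of norm greater than $G=C\sqrt{\ln n}$ by $0$. Run Algorithm~\ref{alg:mean} with $\eta=\epsilon$ and $r=\lceil\log_2(1/\delta)\rceil$, and project the result onto the unit ball. Let $k$ attain $K$. By Gaussian concentration, with probability at least $1-1/n$ no sample is replaced, and all samples are within $G\sqrt{t_k}$ of the span of $\mu$ and $k$ leading eigenvectors of $\Sigma$. The sample mean has expected error at most $1/\sqrt n$. Proposition~\ref{prop:mean} now gives the upper bound. The lower bound uses the argument behind Proposition~\ref{prop:lower}, and it is proved in Section~\ref{sec:lower}. \qed

\section{Proofs of Technical Lemmas and Propositions}\label{sec:proofs}

\subsection{Stability of the Ellipsoid}\label{sec:stable}

Fix $\tau\in\cT$. Since $\tau\ge4G^2/d$, we have $\|y_j\|^2\le d/4$. To interpolate between datasets, give $y_j$ a multiplicity $m_j\in[0,1]$ and consider
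\[
\Phi(B)=\sum_jm_j\phi(u_j(B))+\frac1{2\gamma}\|\ln B\|_F^2 .
\]
Write
\[
\rho_j=y_j^\top B^{-1}y_j,\qquad \hat y_j=\frac{B^{-1/2}y_j}{\sqrt{\rho_j}},\qquad q_j=\phi'(u_j)=\frac{\rho_j^p}{1+\rho_j^p},\qquad \phi_j''=\phi''(u_j)=pq_j(1-q_j).
\]
Each $\hat y_j$ is a unit vector. Since $\rho^a\le1+\rho^p$ for $0\le a\le p$,
\begin{equation}\label{eq:elementary}
(1-q_j)\sqrt{\rho_j}\le1,\qquad \phi_j''\rho_j\le pq_j,\qquad q_j/\rho_j\le1 .
\end{equation}

We differentiate along curves $B_t=B^{1/2}e^{tX}B^{1/2}$ with $X$ symmetric. These are the geodesics of the affine invariant metric, and any two positive definite matrices are joined by one. In this metric the positive definite cone is complete, simply connected and nonpositively curved, and the distance from $B$ to $I$ is $\|\ln B\|_F$. Consequently \citep[Section~6.1]{bhatia},
\[
\frac{d^2}{dt^2}\,\frac12\|\ln B_t\|_F^2\ge\|X\|_F^2 .
\]
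The first derivative of this function at $t=0$ is $\trace(X\ln B)$. Moreover, $u_j(B_t)=u_j(B)+\ln(\hat y_j^\top e^{-tX}\hat y_j)$ is a log-sum-exp function of $t$. It is therefore convex, and its derivative at $0$ is $\dot u_j=-\hat y_j^\top X\hat y_j$. As $\phi$ is increasing,
\begin{equation}\label{eq:hessian}
\frac{d^2}{dt^2}\Phi(B_t)\Big|_{t=0}\ge\sum_jm_j\phi_j''\dot u_j^2+\frac{\|X\|_F^2}\gamma .
\end{equation}
The function $\Phi$ is smooth and has compact sublevel sets. By \eqref{eq:hessian}, it has exactly one critical point, which is its minimizer, and its Hessian there is positive definite.

\begin{lemma}\label{lem:foc}
The minimizer $B$ satisfies
\begin{equation}\label{eq:foc}
\ln B=\gamma\sum_jm_jq_j\hat y_j\hat y_j^\top,\qquad \trace(B)\le d+\gamma\sum_jm_j\frac{q_j}{\rho_j}\|y_j\|^2 .
\end{equation}
In particular, $0\preceq\ln B\preceq pI$.
\end{lemma}
\begin{proof}
The first identity says that the derivative of $\Phi$ vanishes for every $X$. Multiply it by $B$ and take traces, using $\hat y_j^\top B\hat y_j=\|y_j\|^2/\rho_j$. The trace bound follows from $\lambda\le1+\lambda\ln\lambda$. By \eqref{eq:elementary}, it implies $\trace(B)\le d+nd/4\le e^p$.
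\end{proof}

Changing one input changes the weights $1-q_j$ of all the inputs. The next lemma shows that their combined effect is comparable to that of a single input.

\begin{lemma}\label{lem:stable}
Let one multiplicity $m_i$ vary in $[0,1]$, and let dots denote derivatives in $m_i$. The minimizer $B$ and the vector $M=\sum_jm_j(1-q_j)y_j$ are smooth in $m_i$, and
\[
\|B^{-1/2}\dot BB^{-1/2}\|_F\le\gamma,\qquad\|B^{-1/2}\dot M\|\le p+1 .
\]
\end{lemma}
\begin{proof}
Smoothness follows from the implicit function theorem. Let $X=B^{-1/2}\dot BB^{-1/2}$, so that the curve $B_t$ has initial velocity $\dot B$. Differentiate the equation $\nabla\Phi(B)=0$ in $m_i$, and pair the result with $\dot B$. This gives
\[
\nabla^2\Phi(B)[\dot B,\dot B]=-q_i\dot u_i=q_i\,\hat y_i^\top X\hat y_i\le\|X\|_F .
\]
At a critical point, the left side equals the second derivative of $\Phi$ along any curve with velocity $\dot B$. So \eqref{eq:hessian} implies
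\begin{equation}\label{eq:energy}
\|X\|_F\le\gamma,\qquad\sum_jm_j\phi_j''\dot u_j^2\le\gamma .
\end{equation}
Next, $\dot M=(1-q_i)y_i-\sum_jm_j\phi_j''\dot u_jy_j$. After multiplication by $B^{-1/2}$, the first term has norm $(1-q_i)\sqrt{\rho_i}\le1$. For the second term, let $v$ be a unit vector. By Cauchy--Schwarz, \eqref{eq:energy}, \eqref{eq:elementary} and Lemma~\ref{lem:foc},
\[
\Big(\sum_jm_j\phi_j''\dot u_j\sqrt{\rho_j}\,\langle v,\hat y_j\rangle\Big)^2
\le\gamma\sum_jm_j\phi_j''\rho_j\langle v,\hat y_j\rangle^2
\le p\,v^\top(\ln B)\,v\le p^2 .\qedhere
\]
\end{proof}

\subsection{Differential Privacy}

\begin{proof}[Proof of privacy in Proposition~\ref{prop:mean}]
Adding an input cannot decrease $V_\tau$. The old minimizer satisfies $B\succeq I$, so the increase is at most $\phi(\ln(d/4))\le\ln(1+d/4)\le p$. Replacing an input therefore changes $c_\tau$ by at most $p$. The choice of $\tau$ is an exponential mechanism \citep{mt}, and it is $(\eta/2,0)$-DP.

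Now fix $\tau$. The output is a fixed multiple of a sample from $N(M,\sigma^2B)$. Let $f$ be the density of this Gaussian, and vary one multiplicity as in Lemma~\ref{lem:stable}. At the point $M+\sigma B^{1/2}\xi$,
\[
\dot f/f=\sigma^{-1}\langle B^{-1/2}\dot M,\xi\rangle+\tfrac12\big(\xi^\top X\xi-\trace(X)\big).
\]
For $\xi\sim N(0,I)$, this polynomial has second moment at most $\gamma^2+\gamma^2/2$. By Gaussian hypercontractivity, the $L^r$ norm of a quadratic polynomial is at most $r-1$ times its $L^2$ norm \citep[Theorem~5.10]{janson}. Hence
\[
\Big\|\frac{\partial}{\partial m_i}f^{1/r}\Big\|_{L^r(\rR^d)}=\frac1r\big(\rE|\dot f/f|^r\big)^{1/r}\le2\gamma .
\]
We pass between neighboring datasets by lowering one multiplicity to $0$ and raising another to $1$. By Minkowski's inequality, the probabilities $\alpha,\alpha'$ of any event under the two datasets satisfy $\alpha^{1/r}\le(\alpha')^{1/r}+4\gamma$. If $(\alpha')^{1/r}\ge1/4$, then $\alpha\le(1+16\gamma)^r\alpha'\le e^{\eta/2}\alpha'$. Otherwise $\alpha\le(1/4+4\gamma)^r\le2^{-r}$. So this step is $(\eta/2,2^{-r})$-DP, and composition completes the proof.
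\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
We use strong composition \citep{drv,kov}. An adaptive composition of $(\epsilon_l,\delta_l)$-DP mechanisms is, for every $\delta'>0$,
\[
\textstyle\Big(\sqrt{2\ln(1/\delta')\sum_l\epsilon_l^2}+\sum_l\epsilon_l(e^{\epsilon_l}-1),\ \ \delta'+\sum_l\delta_l\Big)\text{-DP}.
\]
Fix a phase. Its Bernoulli variables are independent of the data. Let $Z$ be the sum of $4^{h-H}I_h$ over all its steps and levels. This is a sum of independent $[0,1]$-valued variables, and $\rE Z=H+1$. Thus $\rE e^Z\le e^{2(H+1)}$, and $Z\le\Gamma$ except with probability $\delta/3$.

Fix Bernoulli variables with $Z\le\Gamma$. There are at most $2(H+1)T$ calls to Algorithm~\ref{alg:mean}, so $\sum_l\delta_l\le\delta/3$. Also $\sum_l\epsilon_l^2\le\frac54\eta_H^2Z\le5\epsilon^2/(64\Gamma)$. Strong composition with $\delta'=\delta/3$ gives $(\epsilon,2\delta/3)$-DP. Including the event $Z>\Gamma$, the phase is $(\epsilon,\delta)$-DP. The phases use disjoint data, so the whole algorithm has the same guarantee.
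\end{proof}

\subsection{Accuracy and Convergence}

\begin{proof}[Proof of accuracy in Proposition~\ref{prop:mean}]
Fix $\tau$, and let $N=\sum_jq_j$ at $B_\tau$. Since $q_j\le\ln(1+\rho_j^p)$, we have $N\le pV_\tau$. The bias has norm $\|\sum_jq_jx_j\|/n\le GN/n$.

Treating the cases $\rho_j\ge1/e$ and $\rho_j<1/e$ separately gives $q_j/\rho_j\le eq_j+e^{1-p}$. As $ne^{-p}\le1$, \eqref{eq:foc} yields $\tau\,\trace(B_\tau)\le\tau d+e\gamma G^2(N+1)$. The mean squared error given $\tau$ is therefore at most
\begin{equation}\label{eq:mse}
\frac{G^2N^2+\sigma^2\tau\,\trace(B_\tau)}{n^2}\le\frac{Cp^3G^2}{n^2}\Big(c_\tau+\frac1\gamma\Big)^2 .
\end{equation}

We now exhibit a good value of $\tau$. We may assume $s\le G$. Take the smallest $\tau\in\cT$ with $\tau\ge16s^2$, so that $\sqrt{\tau d}\le8s\sqrt d+4G$. Let $P$ project onto the given subspace, and evaluate \eqref{eq:program} at $B=dP+(I-P)$. An input within distance $s$ of the subspace has $\rho_j\le1/4+1/16<1/e$, and it contributes at most $e^{-p}$. Each of the other $m$ inputs contributes at most $p$. Hence
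\[
\min_{\tau\in\cT}c_\tau\le1+mp+\frac{kp^2}{2\gamma}+\frac{8s\sqrt d+4G}{\gamma G}.
\]
For every $a>0$, the selected $c_\tau$ exceeds this minimum by more than $\frac{4p}\eta(\ln|\cT|+a)$ with probability at most $e^{-a}$. The root mean square of the excess is thus at most $Cp^2/\eta$. Substituting in \eqref{eq:mse} proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Fix a phase, condition on the earlier phases, and write $\kappa=\kappa_i$. Call $z\in S^i$ exceptional at step $t$ if $\|(I-P_{v_t})\nabla\ell(v_t,z)\|>s$. Let $N_t$ be the number of exceptional items.

The point $v_t$ depends on $S^i$, but it is private by Proposition~\ref{prop:dp}. If two given items are replaced by fresh copies in the input of the algorithm, the two originals become independent of $v_t$. They are then both exceptional with probability at most $\theta^2$. Without the replacement, this probability is at most $e^2\theta^2+4\delta$. Therefore
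\[
\rE(N_t/n')^2\le1/n'+e^2\theta^2+4\delta .
\]

Let $g_t$ be the average gradient on $S^i$ at $v_t$, and let $\rE_t$ denote expectation given $S^i$ and $v_t$. Proposition~\ref{prop:mean} gives $\rE_t\|\hat g_h-g_t\|^2\le4^{H-h}a_t^2$, where
\[
a_t=Cp^4r\Big(\frac{GN_t}{n'}+\frac{Gk+s\sqrt d}{n'\eta_H}\Big).
\]
By the bound on $N_t$, we have $\rE a_t^2\le a^2$ for all $t$, with $a=\tO\big(G/\sqrt n+G\theta+(Gk+s\sqrt d)/(n\epsilon)\big)$.

The expectation of $\tilde g_t$ telescopes to $\rE_t\hat g_H$, so $\|\rE_t\tilde g_t-g_t\|\le a_t$. Its $H+1$ terms are conditionally independent. The term $h=0$ has variance at most $Ta_t^2$. Each other term has second moment at most $4^h\cdot2(4^{H-h}+4^{H-h+1})a_t^2=10Ta_t^2$. Since $\kappa D\le G$,
\[
\rE\|\tilde g_t+\kappa(v_t-w_{i-1})\|^2\le U:=8G^2+(10H+3)Ta^2 .
\]
Strong convexity of $F_i$ gives $\langle g_t+\kappa(v_t-w_{i-1}),v_t-w_i^*\rangle\ge\kappa\|v_t-w_i^*\|^2$. The bias is controlled by $2a_t\|v_t-w_i^*\|\le\kappa\|v_t-w_i^*\|^2+a_t^2/\kappa$. Projection does not increase distances, so $\Delta_t=\rE\|v_t-w_i^*\|^2$ satisfies
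\[
\Delta_{t+1}\le\Big(1-\frac1t\Big)\Delta_t+\frac{a^2}{\kappa^2t}+\frac U{\kappa^2t^2}.
\]
Multiply by $t$ and sum. We obtain $\kappa^2\Delta_{T+1}\le a^2+U(1+\ln T)/T=\tO(a^2+G^2/n)$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

Both proofs use the following observation. Take at most $d/2$ linearly independent vectors $v_i$, and let $v_i^*$ be the dual basis of their span. Then $1/\|v_i^*\|$ is the distance from $v_i$ to the span of the others. Let $Q$ be a uniformly random orthogonal matrix. Given $(Qv_j)_{j\ne i}$, the direction of $Qv_i^*$ is uniform in their orthogonal complement, which has dimension at least $d/2$. So if a vector $w'$ in the unit ball depends on $Q$ only through $(Qv_j)_{j\ne i}$, then
\begin{equation}\label{eq:dual}
\rE|\langle w',Qv_i^*\rangle|\le\|v_i^*\|\sqrt{2/d}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The distance condition gives $\|v_i^*\|\le\sqrt d/(45k)$ and $k\le d/2$. Let $Y_i=\min\{1,|\langle\hat w,Qv_i^*\rangle|\}$. We have $\bar v=\sum_i\langle v_i,\bar v\rangle v_i^*$, with $|\langle v_i,\bar v\rangle|\le\|\bar v\|$. Since $\|\hat w\|\le1$, it follows that
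\[
\langle\hat w,Q\bar v\rangle\le\|\bar v\|\sum_iY_i .
\]
Let $N\sim\mathrm{Binomial}(n,1/(n\epsilon))$ be the number of copies of $Qv_i$ in the sample. Define $Y_i'$ in the same way as $Y_i$, but run the algorithm with those copies replaced by $0$. Condition on which atom occupies each position of the sample, a choice that is independent of $Q$. Applying privacy $N$ times, and then \eqref{eq:dual} to $Y_i'$, bounds the conditional expectation of $Y_i$ by
\[
e^{\epsilon N}\frac{\sqrt2}{45k}+Ne^{\epsilon(N-1)}\delta .
\]
Since $e^\epsilon-1\le2\epsilon$, we have $\rE e^{\epsilon N}\le e^2$ and $\rE[Ne^{\epsilon(N-1)}]\le e^2/\epsilon$. As $k\delta/\epsilon\le n\delta\le1/30$,
\[
\sum_i\rE Y_i\le e^2\Big(\frac{\sqrt2}{45}+\frac1{30}\Big)<\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gauss}]
From $K\ge100n$ we get $\sqrt{d\,t_{n+2}}\ge97n$, and hence $\sqrt d\ge97n$. Let $\xi_1,\ldots,\xi_n$ be independent samples from $N(0,\mathrm{diag}(\nu_1,\ldots,\nu_{d-1},0))$. Put $v_0=e_d$ and $v_i=e_d+\xi_i$. For a uniformly random orthogonal $Q$, the data $Qv_1,\ldots,Qv_n$ are samples from an admissible Gaussian with mean $\mu=Qe_d$.

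We first bound the dual basis $\xi_i^*$ of the $\xi_i$. Given the other $n-1$ vectors, the squared distance from $\xi_i$ to their span is a Gaussian quadratic form. By eigenvalue interlacing, it stochastically dominates $\sum_{j=n}^{d-1}\nu_j\omega_j^2$, with $\omega_j$ independent standard normals. Group the terms in consecutive triples. The sum is then at least $\sum_lb_l\chi_l$, where $b_l=\nu_{n+2+3l}$ for $n+2+3l\le d-1$, and each $\chi_l$ is chi-squared with three degrees of freedom. Monotonicity of $\nu$ gives $\sum_lb_l\ge t_{n+2}/3$. Since $\rE[1/\chi_l]=1$, Jensen's inequality gives
\[
\rE\|\xi_i^*\|^2\le3/t_{n+2}\le3d/(97n)^2 .
\]
The dual basis of $v_0,\ldots,v_n$ is $v_i^*=\xi_i^*$ for $i\ge1$, together with $v_0^*=e_d-\sum_i\xi_i^*$. Thus $e_d=\sum_{i=0}^nv_i^*$ and $\sum_{i=0}^n\rE\|v_i^*\|\le1+2\sqrt{3d}/97\le\sqrt d/20$.

We may assume $\|\hat\mu\|\le1$, because projection onto the ball only reduces the error. Let $Y_i=\min\{1,|\langle\hat\mu,Qv_i^*\rangle|\}$, and condition on all the $\xi_j$. For $i=0$, \eqref{eq:dual} applies directly. For $i\ge1$, it applies after the $i$th sample is replaced by $0$, at the cost of one use of privacy. Therefore
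\[
\rE\langle\hat\mu,\mu\rangle\le\sum_{i=0}^n\rE Y_i\le\frac{e\sqrt2}{20}+n\delta<\frac12 .
\]
Since $\|\hat\mu-\mu\|\ge1-\langle\hat\mu,\mu\rangle$, the expected error is at least $1/2$ for some $Q$.
\end{proof}

\section{Conclusion}

We determined, up to logarithmic factors, the minimax error of constrained private convex optimization for every bound on the gradient spectrum and every symmetric convex gradient set of unknown orientation. A single variant of DP-SGD attains all these rates, without smoothness, public data or knowledge of the structure. For ridge separable problems, the rate is governed by the trace of the Hessian outside its leading eigenspaces. Our lower bounds use the Euclidean ball as the constraint set. Sharp rates for other given constraint sets, and the optimal logarithmic factors, remain open.

\end{document}
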